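# The Price of Unknown Demand: Minimax Stable Matching Repair with Delayed Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

After a utility update, a platform that knew which evaluations it needed could certify the new stable matching in $L+d$ rounds. Here $L$ is the endpoint load of those evaluations and $d$ bounds the reporting delay. But the needed evaluations depend on the unknown utilities. We determine the cost of not knowing them when provider priorities are consistent with one order, for arbitrary feasibility graphs, gaps and retained histories. If $k$ requesters are short of evidence, the minimax repair time is

$$d+\sqrt{kL(L+d)}$$

up to logarithmic factors, however large the rest of the market is. The upper bound is attained by a polynomial-time policy that knows neither $L$ nor the gaps and tolerates reward-dependent delays. The lower bound applies to every policy, already with Bernoulli rewards and a constant delay. Thus the information-load lower bound is unattainable at fixed confidence, and the cost of delay is not additive.

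## 1 Introduction

A platform repairing a stable matching can evaluate one matching per round and must wait for the results. Sun et al. (2026) showed that the time to collect a prescribed set of evaluations is governed by its *endpoint load*, the largest number involving a single participant. They also proved an information-load lower bound and attained it on priority-star markets, in the limit of vanishing error and negligible delay. They left open how to choose the evaluations in other markets, and whether delay costs more than that bound records.

**Why the demand is hard to find.** Suppose the first requester is nearly indifferent between two providers. The one it leaves behind determines which comparison the second requester faces, and so on through $k$ requesters. The comparisons that actually arise may lie on disjoint edges, so that a clairvoyant platform needs only $L+d$ rounds. Following them one at a time takes $k(L+d)$ rounds. Preparing for every possibility can take $L$ times the maximum degree.

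We ask: *how close can a platform come to the clairvoyant repair time when it must discover the demand as it goes?*

First, we introduce *balanced-demand repair* (BDR) for common-priority markets. This class contains serial dictatorship, all priority-star markets, and all markets whose feasibility graph is a forest. BDR finishes in $\widetilde O(d+\sqrt{kL(L+d)})$ rounds. Each phase solves a linear program whose solution either samples many necessary edges or accurately predicts which providers remain available. In the second case, a low-load set of edges covers most of the unfinished assignments.

Second, we prove a matching lower bound. Up to logarithms, the minimax time has three regimes.

| Delay | Clairvoyant time | Minimax time |
|---|---|---|
| $d\le L$ | $L$ | $\sqrt k\,L$ |
| $L\le d\le kL$ | $d$ | $\sqrt{kLd}$ |
| $d\ge kL$ | $d$ | $d$ |

At $d=\sqrt kL$, both the delay and the zero-delay repair time are about $\sqrt kL$, yet repair takes about $k^{3/4}L$ rounds.

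Third, we show that the square-root term can be paid at constant confidence, leaving only verification to grow with $\log(1/\delta)$. On our hard instances with immediate feedback, first-order theory becomes accurate only once $\log(1/\delta)$ reaches about $\sqrt k$.

## 2 Related work

Our model, prefix confidence bounds and quota scheduling come from Sun et al. (2026). Their residual-load repair uses one count target for all edges. Athanasopoulos et al. (2025, 2026) give gap-dependent elimination bounds for identifying the optimal stable matching. These guarantees can exceed the clairvoyant load by a factor of the order of the maximum degree. Pagare et al. (2025) obtain asymptotically optimal total sample counts for unique stable matchings. For serial dictatorship, Sankararaman et al. (2021), Wang and Li (2025), and Xu et al. (2026) study regret. To our knowledge, neither of our two bounds was known, even for $d=0$.

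Gaps between change-of-measure bounds and moderate-confidence complexity are known in other bandit problems (Chen et al., 2017; Simchowitz et al., 2017). Comparison with a clairvoyant certificate is standard in explorable uncertainty. Erlebach et al. (2021) study parallel queries for sorting and selection. Bampis et al. (2024) study sequential noiseless queries for stable matching; our Proposition 1 is a simple noisy analogue of their linear lower bound. Babaioff et al. (2026) bound interview rounds under random preferences.

Several proof ideas have precedents. Nonexpansiveness of stable-matching networks appears in Mayr and Subramanian (1992). Feder et al. (2000) combine it with linear programming to obtain square-root parallel time when preferences are known. Our constraints modify the stability inequalities of Vande Vate (1989) and Rothblum (1992). Our balanced point is analogous to a maximal lottery (Fishburn, 1984), and charging prediction error to progress resembles the argument of Russo and Van Roy (2016). The lower bound embeds pointer chasing (Nisan and Wigderson, 1993); we prove the noisy, delayed version that we need.

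## 3 Problem formulation

There are $N$ requesters, a set of unit-capacity providers, and a public feasibility graph $E$. Providers have public strict priorities. Edge $e$ has unknown mean utility $\mu_e\in[-1,1]$, and being unmatched has utility zero. The target $M^\star=\operatorname{DA}(\mu)$ is the outcome of requester-proposing deferred acceptance under a fixed tie rule.

**Assumption 1 (Rewards and reports).** In each round the policy evaluates the edges of a matching. Reward noise is conditionally $\sigma$-sub-Gaussian given the full past, with $\sigma>0$. An observation issued in round $s$ is reported by the end of round $s+d$. Delays may depend on rewards, and pending observations use no capacity. The policy knows $\sigma$ and $d$.

**Assumption 2 (Retained evidence).** Repair starts with nothing pending and a fixed number $m_e$ of valid observations of each edge. Invalidated edges have $m_e=0$. Means do not change during the repair.

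**Assumption 3 (Common priority).** The requesters can be numbered so that every provider ranks its feasible requesters in that order.

Under Assumption 3, requesters $1,\dots,N$ choose their best remaining option in turn. We represent being unmatched by a private dummy provider of known utility zero, which is never sampled. An *option* is a real or dummy edge.

Let $A_i^\star$ be the set of providers, including dummies, that remain just before requester $i$ chooses, for $1\le i\le N+1$. The option chosen by $i$ is its *winner*. Its other options into $A_i^\star$ are the *rivals* of that winner.

## 4 Certificates and valid evidence

The endpoint load of $x\in\mathbb R_{\ge0}^E$ is

$$\mathsf L(x)=\max_v\sum_{e\ni v}x_e,$$

where $v$ ranges over both sides. By Kőnig's edge-coloring theorem, an integer demand $x$ can be issued in $\mathsf L(x)$ rounds.

Fix $\delta\in(0,1/4]$ and put

$$\Lambda_n=\log\frac{4|E|n^2}{\delta},\qquad r(n)=\sigma\sqrt{2\Lambda_n/n},\qquad r(0)=\infty .$$

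The function $r$ is decreasing. Let $\mathcal G$ be the event that, for every $e$ and $n$, the average of the first $n$ issued observations of $e$ is within $r(n)$ of $\mu_e$. The martingale Chernoff bound and a union bound give $\mathbb P(\mathcal G)\ge1-\delta$, as in Sun et al. (2026).

Let $[\ell_e,u_e]$ be the intersection of $[-1,1]$ with these confidence intervals over all fully reported prefixes. Dummies have $\ell_e=u_e=0$. A policy may halt arbitrarily if an interval becomes empty, which cannot happen on $\mathcal G$.

**The clairvoyant benchmark.** Call $x\in\mathbb Z_{\ge0}^E$ *sufficient* if

$$\operatorname{DA}(\nu)=M^\star\quad\text{for all }\nu\in\mathbb R^E\text{ with }|\nu_e-\mu_e|\le4r(m_e+x_e)\ \text{ for every }e. \tag{1}$$

On $\mathcal G$, a platform told $x$ can certify in $\mathsf L(x)+d$ rounds. Only winners and rivals need evidence, and a comparison with gap $\Delta$ needs total counts of order $\sigma^2\Lambda_n/\Delta^2$.

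For integers $k,L\ge1$ and $d\ge0$, let $\mathcal C(k,L,d)$ contain the instances satisfying Assumptions 1–3 in which:

- some sufficient demand has load at most $L$;
- at most $k$ requesters have an edge with $m_e<L$.

The choice $k=N$ is always allowed.

For Bernoulli rewards and $\sigma=1/2$, the information load of Sun et al. is at most $L$. Indeed, any means $\nu$ with a different outcome violate the inequality in (1) on some edge $e$. Pinsker's inequality then gives $(m_e+x_e)\operatorname{kl}(\mu_e,\nu_e)\ge\log(1/\delta)$, so $x$ is feasible for their program.

**The stopping rule.** Let $\widehat M$ be the matching obtained when requesters choose in turn by lower bounds $\ell$, with fixed tie-breaking. Let $V$ contain each option $(i,j)$ that is available but not chosen at $i$'s turn and satisfies $u_{ij}\ge\ell_{i,\widehat M(i)}$. The check accepts $\widehat M$ if $V=\varnothing$. By induction over requesters, an accepted matching equals $M^\star$ on $\mathcal G$.

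**Open edges.** Let $n_e$ count the new observations of $e$. To *double* $e$ is to issue $c_e=n_e+1$ more, and we call $c_e$ its *cost*. A *phase* doubles a set of edges and waits for all reports.

For the analysis, fix a sufficient $x$ with $\mathsf L(x)\le L$. A real edge is *open* if $m_e<L/2$ and $n_e<x_e$. All other options are *closed*. The policy does not know which edges are open. Since an open edge has $c_e\le x_e$, the open edges at any participant have total cost at most $L$.

**Lemma 1 (Order of endpoints).** Suppose all current intervals contain their means. For a winner $a$ and any of its rivals $e$:

1. $\ell_e<u_a$;
2. $u_e<u_a$ if $e$ is closed;
3. $\ell_e<\ell_a$ if $a$ is closed;
4. $u_e<\ell_a$ if both are closed.

Once all winners are closed, $\widehat M=M^\star$ and the remaining work is visible. The task is therefore to sample open winners without knowing them.

## 5 Balanced-demand repair

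BDR tries load guesses $b=1,2,4,\dots$. At guess $b$, it *marks* every requester having an edge with $m_e<b/2$. Let $k_b$ be their number. When $k_b\ge1$, set

$$\rho=\min\Big\{k_b,\big\lceil\sqrt{k_b(b+d)/b}\,\big\rceil\Big\},\qquad B=\lceil k_b/\rho\rceil,\qquad \gamma=\frac1{8B+1},\qquad W=b+3\gamma\rho b .$$

If $b\ge L$, every open edge belongs to a marked requester. If $b<2L$, then $k_b\le k$.

**Fractional explanations.** Give each option three variables, with $0\le o_e\le p_e$ and $0\le q_e\le1$. They represent being a winner ($p_e$), an open winner ($o_e$), and an open edge ($q_e$). Define the remaining supply

$$\alpha_{ij}=1-\sum_{i'<i}p_{i'j}.$$

For an option $a$ of requester $i$, define

$$\phi_a(\theta)=\sum_{e\ni i,\ e\ne a}\big[o_e\mathbf 1\{u_e>\theta\}+(p_e-o_e)\mathbf 1\{\ell_e>\theta\}\big].$$

This is the mass that $i$ puts on other options above level $\theta$, with open winners valued at their upper bounds and closed winners at their lower bounds.

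The polytope $\mathcal P_b$ imposes $q_e=0$ on dummies and on edges with $c_e>b$, together with

$$\sum_jp_{ij}=1,\qquad \alpha_{N+1,j}\ge0,\qquad \mathsf L\big((c_eq_e)_e\big)\le b, \tag{2}$$

$$\alpha_{i+1,j}\le\phi_a(\ell_a),\qquad \alpha_{i+1,j}\le\phi_a(u_a)+q_a\qquad\text{for every option }a=(i,j). \tag{3}$$

Informally, a requester may pass over a provider only for an option that could be better. If that option does not clear the provider's upper bound, the edge passed over must be sampled.

Call $(p,o,q)\in\mathcal P_b$ *balanced* if

$$\langle o',q\rangle\ge\langle o,q'\rangle\qquad\text{for all }(p',o',q')\in\mathcal P_b. \tag{4}$$

The difference of the two sides is bilinear and antisymmetric, so the associated zero-sum game has value zero. A balanced point therefore exists whenever $\mathcal P_b\neq\varnothing$. Dualizing the inner minimization finds one by a linear program of polynomial size.

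Let $O$ be the set of open winners, and put $h=\sum_{a\in O}q_a$.

**Lemma 2 (Progress or prediction).** Suppose $b\ge L$ and all current intervals contain their means. Then $\mathcal P_b\neq\varnothing$, and every balanced point satisfies

$$\sum_j\big|\alpha_{ij}-\mathbf 1\{j\in A_i^\star\}\big|\le4h\qquad(1\le i\le N+1).$$

In particular, the nested sets $\widehat A_i=\{j:\alpha_{ij}\ge1/2\}$ satisfy $|\widehat A_i\triangle A_i^\star|\le8h$.

**From a prediction to a shortlist.** Cut the priority order into $B$ consecutive blocks $[s,s')$, each containing at most $\rho$ marked requesters. In each block, start from $S_s=\widehat A_s$ and process the requesters in order.

- If $i$ is unmarked, it removes its option in $S_i$ with the largest lower bound. The remaining providers form $S_{i+1}$.
- If $i$ is marked, put $S_{i+1}=S_i$. List its real edges into $S_i$ of cost at most $b$, in decreasing order of upper bound. Take the longest prefix of total cost at most $3\rho b$. From that prefix, keep the edges whose provider is not in $\widehat A_{s'}$.

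Let $F$ be the set of all edges kept.

**Lemma 3 (Shortlist coverage).** The edges of $F$ at any participant have total cost at most $3\rho b$. Under the hypotheses of Lemma 2,

$$|F\cap O|\ge|O|-8Bh .$$

Now put $\pi=(1-\gamma)q+\gamma\mathbf 1_F$. Since $1-\gamma=8B\gamma$, the unknown quantity $h$ cancels:

$$\sum_{a\in O}\pi_a\ge\gamma|O|,\qquad \mathsf L\big((c_e\pi_e)_e\big)\le W. \tag{5}$$

**Algorithm 1: Balanced-demand repair (BDR).** Run the stopping check initially and after every phase. For $b=1,2,4,\dots$, put $J_b=1+\log_2b$ and do the following.

1. If $k_b\ge1$, repeat these steps $\lceil(2J_b/\gamma)\log(k_bJ_b/\delta)\rceil$ times, leaving the loop if $\mathcal P_b$ is empty.
   - Compute a balanced point, its shortlist $F$, and $\pi$.
   - Select each edge independently with probability $\pi_e$.
   - Discard every selected edge that has an endpoint with total selected cost above $5W$.
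   - Double the remaining edges.
2. Repeat $J_b$ times: if $V$ contains only real edges and costs at most $b$ at every participant, double $V$.

**Theorem 1 (Repair with unknown demand).** BDR takes polynomial time per phase and outputs a wrong matching with probability at most $\delta$. On every instance in $\mathcal C(k,L,d)$, with probability at least $1-2\delta$, it outputs $M^\star$ with nothing pending within

$$C\,J\log\frac{kJ}{\delta}\,\Big(Jd+\sqrt{kL(L+d)}\Big),\qquad J=\log_2(4L), \tag{6}$$

rounds. The constant $C$ is universal.

The market size enters only through the logarithm in $r$. Appendix A gives the proofs.

### 5.1 A minimax characterization

**Theorem 2 (Matching lower bound).** Let $\sigma=1/2$, $k\ge2^{16}$ and $d\ge0$. Put $\bar\Lambda=\log(12k^2L^2/\delta)$, assume $L\ge2592\bar\Lambda$, and let $L_0=2L/(81\bar\Lambda)$. For every policy, there is a Bernoulli instance in $\mathcal C(k,L,d)$, with all delays equal to $d$, on which the probability of outputting $M^\star$ within

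$$c\Big(d+\sqrt{kL_0(L_0+d)}\Big) \tag{7}$$

rounds is less than $1/2$. The constant $c>0$ is universal.

The policy need not use phases or confidence intervals, and it may know $k$, $L$, $d$ and the gap. Bounds (6) and (7) differ by a factor polylogarithmic in $kL/\delta$. Appendix B gives the proof.

**Corollary 1 (Discovery at moderate confidence).** Let $\delta\le\eta\le1/4$. Suppose an instance lies in $\mathcal C(k,L,d)$ when $r$ is defined at level $\eta$, and has a sufficient demand of load at most $L_\delta\ge1$ at level $\delta$. Let $T_\eta$ be the bound (6) at level $\eta$. There is a policy with error at most $\delta$ that, with probability at least $1-3\eta$, finishes within

$$T_\eta+O\big(L_\delta\log(4L_\delta)+d\log^2(4L_\delta)\big)$$

rounds.

Assumption 3 cannot simply be dropped.

**Proposition 1 (Unrestricted priorities).** Let $\sigma=1/2$, $K\ge2$, $|E|=3K+1$ and $\Delta=9r(L)\le1/8$. Consider any policy with error at most $\delta$ under arbitrary priorities. There is a Bernoulli market with $k=1$, $d=0$ and sufficient load $L$ on which the probability of outputting $M^\star$ in fewer than $K/(72\Delta^2)$ rounds is less than $1/2$.

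Both statements are proved in Appendix C.

## 6 Limitations

The characterization is minimax over $\mathcal C(k,L,d)$ and leaves logarithmic factors unresolved. Individual markets, such as priority stars, can be easier. The parameter $k$ counts requesters, so revising one widely connected provider can make it large. Our hard markets also contain many requesters with retained evidence. For a cold start with $d=0$, the proofs place the worst-case overhead only between $N^{1/3}$ and $N^{1/2}$, up to logarithms. We analyze one repair, have not optimized constants, and report no experiments.

## 7 Conclusion

Endpoint load determines the time to execute a known demand. Under common priorities, discovering that demand takes $\widetilde\Theta(d+\sqrt{kL(L+d)})$ rounds in the worst case. One linear program per phase attains this rate, and no policy improves on it by more than logarithmic factors.

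## A Proofs for balanced-demand repair

### A.1 Proof of Lemma 1

Put $R_e=r(m_e+x_e)$ for real edges and $R_e=0$ for dummies. Suppose $\mu_a-\mu_e<4(R_a+R_e)$. Then we can move these two coordinates within the box (1) until $e$ strictly beats $a$. Earlier requesters choose as before, so the outcome changes, contradicting sufficiency. Hence both radii are finite and

$$\mu_a-\mu_e\ge4(R_a+R_e)>0 .$$

A closed real edge $f$ has either $n_f\ge x_f$ or $m_f\ge L/2\ge x_f/2$. In both cases $m_f+n_f\ge(m_f+x_f)/3$. Since $r$ decreases and $\Lambda_n$ increases, $r(m_f+n_f)\le\sqrt3R_f$.

The interval of a closed option $f$ therefore lies within $2\sqrt3R_f$ of its mean. Every interval contains its mean and $2\sqrt3<4$, so all four claims follow. ∎

### A.2 Proof of Lemma 2

**The true explanation is feasible.** Let $p^\star$, $o^\star$ and $q^\star$ be the indicators of winners, open winners and open edges. The open edges cost at most $L\le b$ at each participant, so (2) and the support condition on $q$ hold.

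The left side of (3) is one for a rival and zero for every other option. Consider a rival $e$ of the winner $a$. Then $\phi_e(\theta)=\mathbf 1\{u_a>\theta\}$ if $a$ is open, and $\phi_e(\theta)=\mathbf 1\{\ell_a>\theta\}$ if $a$ is closed.

Parts 1 and 3 of Lemma 1 give $\phi_e(\ell_e)=1$. If $e$ is closed, parts 2 and 4 give $\phi_e(u_e)=1$. If $e$ is open, $q_e^\star=1$. Thus (3) holds.

**The error telescopes.** Take any $(p,o,q)\in\mathcal P_b$, and let $D_i$ be the sum in the lemma. Then $D_1=0$. Let $a=(i,j)$ be the winner of $i$, let $\mathcal R_i$ be its rivals, and let $\mathcal Z_i$ be the options of $i$ whose provider is outside $A_i^\star$.

Passing from $i$ to $i+1$ adds $p_e$ to the error for each $e\in\mathcal R_i$ and subtracts $p_e$ for each $e\in\mathcal Z_i$. The error at $j$ changes from $1-\alpha_{ij}$ to $\alpha_{i+1,j}$. Using $\alpha_{ij}=\alpha_{i+1,j}+p_a$ and $p_a+p(\mathcal R_i)+p(\mathcal Z_i)=1$, we get

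$$D_{i+1}-D_i=2\big(\alpha_{i+1,j}-p(\mathcal Z_i)\big).$$

If $a$ is open, apply $\alpha_{i+1,j}\le\phi_a(u_a)+q_a$ and parts 1 and 2 of Lemma 1. If $a$ is closed, apply $\alpha_{i+1,j}\le\phi_a(\ell_a)$ and parts 3 and 4. In both cases an option $e$ contributes to $\phi_a$:

- at most $p_e$ if $e\in\mathcal Z_i$;
- at most $o_e$ if $e$ is an open rival;
- zero if $e$ is a closed rival.

Therefore

$$D_{i+1}-D_i\le2o_a^\star q_a+2\sum_{e\in\mathcal R_i}o_eq_e^\star .$$

Summing gives $D_i\le2\langle o^\star,q\rangle+2\langle o,q^\star\rangle$. For a balanced point, (4) gives $\langle o,q^\star\rangle\le\langle o^\star,q\rangle=h$, so $D_i\le4h$. Finally, each provider in $\widehat A_i\triangle A_i^\star$ contributes at least $1/2$ to $D_i$. ∎

### A.3 Proof of Lemma 3

**Load.** The requester bound holds by construction. An edge kept in block $[s,s')$ has its provider in $\widehat A_s\setminus\widehat A_{s'}$. These sets are disjoint across blocks. So each provider has at most $\rho$ edges in $F$, each of cost at most $b$.

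**Nonexpansion.** Suppose a requester removes its best option, under one strict order, from each of two sets $S$ and $S'$ containing its dummy. Then $|S\setminus S'|$ does not increase.

To see this, let $j$ and $j'$ be the providers removed from $S$ and $S'$. The only provider that can enter the difference is $j'$, and it does so only if $j'\in S\setminus\{j\}$. In that case $j$ is preferred to $j'$, so $j\notin S'$, and $j$ leaves the difference.

**Coverage.** If $8h>\rho$, then $8Bh>k_b\ge|O|$ and there is nothing to prove. Assume $8h\le\rho$ and fix a block $[s,s')$.

An unmarked requester has a closed winner. By part 3 of Lemma 1, that winner has the largest lower bound among its options in $A_i^\star$. Hence an unmarked requester increases neither $|S_i\setminus A_i^\star|$ nor $|A_i^\star\setminus S_i|$.

A marked requester increases $|S_i\setminus A_i^\star|$ by at most one. Throughout the block, therefore,

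$$|S_i\setminus A_i^\star|\le8h+\rho\le2\rho. \tag{8}$$

Call an open winner $(i,j)$ of this block *exceptional* if $j\notin S_i$ or $j\in\widehat A_{s'}$.

- The quantity $|A_i^\star\setminus S_i|$ never increases, and it drops by one at every exception of the first kind. There are at most $|A_s^\star\setminus\widehat A_s|$ of these.
- Every exception of the second kind uses a distinct provider in $\widehat A_{s'}\setminus A_{s'}^\star$.

Since $\widehat A_1=A_1^\star$, summing over blocks bounds the number of exceptions by the sum of $|\widehat A_{s'}\triangle A^\star_{s'}|$ over the $B$ block ends. This is at most $8Bh$.

Now let $a=(i,j)$ be an open winner that is not exceptional. It appears in $i$'s list because $j\in S_i$ and $c_a\le b$. Every earlier edge $e$ in that list has $u_e\ge u_a$. If $e$ is a rival, it is open by part 2 of Lemma 1, and these rivals together with $a$ cost at most $b$. By (8), at most $2\rho$ earlier edges are not rivals, and each costs at most $b$.

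The prefix ending at $a$ thus costs at most $3\rho b$. Since $j\notin\widehat A_{s'}$, we have $a\in F$. ∎

### A.4 Proof of Theorem 1

The stopping check is sound on $\mathcal G$, which gives the error bound. Let $b^\star$ be the guess in $[L,2L)$.

**Closing the winners.** Consider step 1 at $b=b^\star$. If $k_b=0$, no edge is open. Otherwise, let $\Psi$ be the total number of doublings still needed to close all open winners. Any edge closes after $J_b$ doublings, so $\Psi\le J_b|O|\le J_bk_b$.

Condition on the history before a phase, and suppose all intervals so far contain their means. Given that edge $e$ is selected, the other selected edges at either endpoint have expected cost at most $W$. By Markov's inequality, that cost exceeds $4W$ with probability at most $1/4$ per endpoint. Since $c_e\le b\le W$, edge $e$ is doubled with probability at least $\pi_e/2$.

By (5), $\Psi$ decreases in conditional expectation by at least

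$$\frac{\gamma|O|}2\ge\frac{\gamma}{2J_b}\Psi .$$

Redefine $\Psi$ as zero once the policy stops or an interval fails. Its expectation then contracts by a factor $1-\gamma/(2J_b)$ in every phase, and is at most $\delta$ at the end of step 1. So, with probability at least $1-2\delta$, the event $\mathcal G$ holds and either the policy has stopped or all winners are closed.

**Closing the rivals.** When all winners are closed, part 3 of Lemma 1 gives $\widehat M=M^\star$. Part 4 shows that $V$ contains only open edges, so it passes the cost test in step 2. The intervals are nested, so $V$ can only shrink. An edge remaining in $V$ after $J_b$ repetitions would have been doubled $J_b$ times and would be closed. Hence the check accepts by the end of step 2.

**Counting rounds.** At any guess, a phase in step 1 lasts at most $5W+d$ rounds, and a phase in step 2 lasts at most $b+d$. The choice of $\rho$ gives

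$$\rho b\le2\sqrt{k_bb(b+d)},\qquad B(b+d)\le d+2\sqrt{k_bb(b+d)} .$$

Consequently,

$$\frac{5W+d}{\gamma}=(8B+1)(5b+d)+15\rho b=O\Big(d+\sqrt{k_bb(b+d)}\Big).$$

For $b\le b^\star$ we have $k_b\le k$ and $J_b\le J$. Guess $b$ therefore takes

$$O\Big(J\log(kJ/\delta)\big(d+\sqrt{kb(b+d)}\big)\Big)$$

rounds. There are at most $J$ such guesses, and the square-root terms grow geometrically. Summing proves (6). ∎

## B Lower bound: full proof

### B.1 Market structure

Put $\Delta=L_0^{-1/2}\le1/8$. We will choose integers $w\ge256$ and $H\ge8$ with $wH\le k$. Draw independent uniform permutations $f_1,\dots,f_H$ of $[w]$. Define $y_1=1$ and $y_{t+1}=f_t(y_t)$.

The providers are $v^t_{y,z}$ for $t\in[H]$ and $y,z\in[w]$, together with $v^{H+1}_{y,1}$ for $y\in[w]$. There are three kinds of requester, and all rewards are independent Bernoulli variables.

- For each $y\ne1$, a *starter* has one edge, to $v^1_{y,1}$, with mean $3/4$.
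- *Tester* $(t,z)$ has an exit edge to $v^{t+1}_{z,1}$ with mean $1/2$. For each $y$, it also has an edge to $v^t_{y,z}$, called *cell* $(y,z)$ of stage $t$. The cell is *positive*, with mean $1/2+\Delta$, if $f_t(y)=z$. Otherwise its mean is $1/2-\Delta$.
- For $z<w$, *relay* $(t,y,z)$ values $v^t_{y,z}$ at $3/4$ and $v^t_{y,z+1}$ at $1/4$.

Starters have the highest priority. Then, in lexicographic order of $(t,z)$, comes tester $(t,z)$ followed by the relays $(t,\cdot,z)$. Cells have no history, and every other edge has $L$ retained observations.

We claim that $v^t_{y,z}$ is available to tester $(t,z)$ exactly when $y=y_t$ and $z\le y_{t+1}$. Suppose that $v^t_{y_t,1}$ is the only available provider among the $v^t_{y,1}$, as holds for $t=1$. A relay leaves $v^t_{y,z+1}$ available exactly when it receives $v^t_{y,z}$. The single vacancy therefore moves along row $y_t$ until tester $(t,y_{t+1})$ takes it. All other testers take their exits. This leaves only $v^{t+1}_{y_{t+1},1}$ for the next stage and proves the claim by induction.

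Call row $y_t$ the *true row* of stage $t$, and $(y_t,y_{t+1})$ its *true cell*. The matching $M^\star$ determines $y_{H+1}$.

The cells available to their testers form a matching. Put $x_e=L$ on these cells and $x_e=0$ elsewhere. Since $|E|\le3Hw^2\le3k^2$, we have $\Delta\ge9r(L)$. Every gap between a winner and a rival is at least $\Delta$, so $x$ is sufficient. Only the $wH$ testers lack history. Hence every such instance lies in $\mathcal C(k,L,d)$.

### B.2 Hidden cells

Reveal to the policy its random seed and all rewards on edges other than cells. These are independent of the permutations. Order the cell observations by issue round, with a fixed order inside each round. A *transcript* is an initial segment of this sequence together with the revealed information. It determines which cell is observed next.

For a cell, let $Z$ be its number of ones minus its number of zeros. The cell is *touched* from the first time that $|Z|\ge1/(8\Delta)$. For an untouched cell, the likelihood ratio of positive to negative lies in $[1/2,2]$, because

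$$\frac1{8\Delta}\log\frac{1+2\Delta}{1-2\Delta}\le\frac8{15}<\log2 .$$

Given the permutations, observing an untouched cell increases $Z^2$ in expectation by at most $1+4\Delta|Z|\le3/2$. Suppose we count an initial segment of each cell's observations, using a predictable rule that may depend on the permutations. Over a finite horizon, optional stopping gives

$$\mathbb E[\text{cells touched by counted observations}]\le\kappa\,\mathbb E[\text{counted observations}],\qquad\kappa=96\Delta^2. \tag{9}$$

We use three more terms.

- A row or column is *crowded* if more than $w/8$ of its cells are touched.
- A stage is *calm* if it has at most $w^2/256$ touched cells and at most $w/8$ touched positive cells.
- A cell is *hidden* if it is positive and untouched, its row and column are not crowded, and its stage is calm.

Every positive cell starts hidden, and a cell that stops being hidden never becomes hidden again. If a stage has at most $w^2/256$ touched cells, at most $w/16$ of its positive cells lie in crowded rows or columns.

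**Lemma 4 (Switching).** Condition on any transcript.

(a) Even given the permutations of all other stages, any fixed cell is hidden with probability at most $32/w$.

(b) For any $t'\le H+1$ and $y^\circ\in[w]$, the probability that $y_{t'}=y^\circ$ and some stage before $t'$ has a hidden true cell is at most $32/w$.

*Proof.* Under the posterior, the permutations are independent. The weight of a permutation is the product of the likelihood ratios of its positive cells.

Suppose $(y,z)$ is hidden. Call another hidden cell $(y',z')$ of the same stage a *partner* if $(y,z')$ and $(y',z)$ are untouched. The number of partners is at least

$$w-1-\frac w8-\frac w{16}-\frac w8-\frac w8\ge\frac w2 .$$

Switch the permutation so that $(y,z')$ and $(y',z)$ are positive instead. The switch involves four untouched cells, so it multiplies the weight by at least $1/16$. The set of touched positive cells is unchanged, so both new positive cells are hidden.

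For (a), the switched permutation determines $y'$ as the preimage of $z$, and thus determines the original. All switched permutations are therefore distinct. Their total probability is at least $w/32$ times that of the event, and is at most one.

For (b), switch the true cell in the first stage $t<t'$ where it is hidden. After the switch, $t$ is still the first stage with a hidden true cell, so $t$ can be recovered. The original column $z$ is the preimage of $y^\circ$ under $f_{t'-1}\circ\dots\circ f_{t+1}$, which is unchanged. So the switch can again be undone uniquely, and the same count applies. ∎

### B.3 Most stages must wait

Suppose a policy outputs $M^\star$ within $T$ rounds with probability at least $1/2$, averaged over the permutations. Truncate it at round $T$. Put

$$\varepsilon=10^{-3},\qquad n_*=\varepsilon w/\kappa,$$

and assume for now that $T\le\varepsilon^2w/\kappa$. In each round, a stage receives at most $w$ cell observations and a column receives at most one. Fix a stage $t$.

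**Step 1: the stage stays calm.** By (9), its expected number of touched cells is at most $\kappa wT\le\varepsilon^2w^2$. This number exceeds $w^2/256$ with probability at most $256\varepsilon^2$.

By Lemma 4(a), the expected number of observations made on currently hidden cells is at most $32T$. By (9), the expected number of cells touched while hidden is at most $32\varepsilon^2w$. That number exceeds $w/16$ with probability at most $512\varepsilon^2$.

Suppose neither event occurs. While the stage is calm, every newly touched positive cell either was hidden or lies in a crowded row or column. There are at most $w/16$ of each kind, so the stage remains calm. Thus it ever fails to be calm with probability at most $768\varepsilon^2$.

**Step 2: finding the true cell takes work.** Consider the event that the true cell stops being hidden while its row has at most $2n_*$ observations. Apart from loss of calm, there are three possible causes.

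- Its row becomes crowded. By (9), this has probability at most $2\kappa n_*/(w/8)=16\varepsilon$.
- Its column becomes crowded. This has probability at most $\kappa T/(w/8)\le8\varepsilon^2$.
- It is touched while hidden. Condition on the other permutations, which fixes $y_t$. By Lemma 4(a), in expectation at most $64n_*/w$ of the row's first $\lfloor2n_*\rfloor$ observations fall on a hidden cell. By (9), this cause has probability at most $64\varepsilon$.

The event therefore has probability at most $80\varepsilon+776\varepsilon^2$.

**Step 3: the work cannot be done in advance.** Let $s_t$ be the round in which the number of observations issued on the true row first reaches $n_*$. Let $\mathcal T_s$ be the transcript from rounds up to $s-d-1$. It determines all issues through round $s$, and in particular which rows first reach $n_*$ in round $s$.

At most $wT/n_*\le\varepsilon w$ rows of stage $t$ ever reach $n_*$. Apply Lemma 4(b) to $\mathcal T_s$ and sum over rows and rounds. This gives

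$$\mathbb P\big(s_t\le T\text{ and some earlier true cell is hidden in }\mathcal T_{s_t}\big)\le32\varepsilon .$$

**Step 4: every true cell must be found.** The output is a function of the final transcript, and a correct output identifies $y_{H+1}$. By Lemma 4(b), the probability of a correct output while some true cell is still hidden is at most $32/w\le1/8$.

**Combining the steps.** Call stage $t$ *regular* if its true cell is not hidden at the end and the events of Steps 2 and 3 do not occur. Each stage is regular with probability at least

$$\tfrac12-\tfrac18-112\varepsilon-776\varepsilon^2>\tfrac14 .$$

A regular stage has $s_t\le T$. Put $g=\lfloor n_*/w\rfloor$. Through round $s_t+g-1$, its true row has received fewer than $n_*+gw\le2n_*$ observations. Its true cell is therefore hidden in $\mathcal T_s$ for every $s\le s_t+g+d$. Any later regular stage $t'$ must satisfy

$$s_{t'}\ge s_t+g+d+1\ge s_t+d+\varepsilon/\kappa .$$

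So there are at most $1+T/(d+\varepsilon/\kappa)$ regular stages. Their expected number is at least $H/4$, and $H\ge8$. Hence $T\ge H(d+\varepsilon/\kappa)/8$.

Removing the temporary assumption on $T$, and using $\kappa=96/L_0$, we obtain a universal $c_1>0$ such that

$$T\ge c_1\min\{wL_0,\ H(L_0+d)\}. \tag{10}$$

Also $T>d$. Otherwise no cell reward has been reported, and the output is correct with probability at most $1/w$.

### B.4 Choice of parameters

Let

$$\xi=\sqrt{\frac{kL_0}{L_0+d}},\qquad H=\max\{8,\lfloor\xi\rfloor\},\qquad w=\lfloor k/H\rfloor .$$

Since $k\ge2^{16}$, we have $H\le\sqrt k$ and $w\ge256$. Write $Q=\sqrt{kL_0(L_0+d)}=\xi(L_0+d)$.

If $\xi\ge8$, both terms in the minimum in (10) are at least $Q/2$, and $Q\ge8d$.

If $\xi<8$, then $L_0+d>kL_0/64$, so $d\ge L_0$ and $Q\le16d$. The bound $T>d$ then suffices.

In both cases $T=\Omega(d+Q)$. For a small enough universal $c$, the average success probability within (7) is therefore below $1/2$. The same holds for at least one choice of the permutations. ∎

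## C Confidence and priority restrictions

### C.1 Proof of Corollary 1

Run BDR at level $\eta$ and fix its output $\widehat M$. Switch to intervals at level $\delta$. Reset the counters $n_e$ to zero, but keep all observations. Define $V$ as in Section 4 using this fixed $\widehat M$.

For $b=1,2,4,\dots$, evaluate $\widehat M$ for $b$ rounds, wait for the reports, and run step 2 of Algorithm 1. Output $\widehat M$ only when $V$ is empty. Such an output is correct on the level-$\delta$ confidence event.

With probability at least $1-2\eta-\delta$, that event holds and BDR returns $M^\star$ within $T_\eta$ rounds. At the first $b\ge L_\delta$, evaluating $\widehat M$ closes every winner. The second part of Appendix A.4 then shows that $V$ becomes empty, since extra observations only narrow the intervals. Guess $b$ takes at most $(J_b+1)(b+d)$ rounds, and summing gives the claim. ∎

### C.2 Proof of Proposition 1

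Take requesters and providers indexed by $\mathbb Z_K$. Requester $i$ values provider $i+1$ at $3/4$ and provider $i$ at $1/4$. Add a requester $*$ with a private provider of mean $1/2$ and an edge to every ring provider. Provider $j$ ranks $j\succ *\succ j-1$. The ring edges of $*$ have no history, and all other edges have $L$ retained observations.

In the null instance, all ring edges of $*$ have mean $1/2-\Delta$, and every ring requester gets its first choice.

In alternative $j$, the edge $(*,j)$ has mean $1/2+\Delta$. Any proposal by $*$ to a ring provider starts a rejection chain. The chain ends with every requester $i$ at provider $i$ and $*$ at its private provider. This outcome does not depend on the other ring utilities of $*$, so $L$ observations of $(*,j)$ are sufficient.

In $T$ rounds under the null, some edge $(*,j)$ is sampled at most $T/K$ times in expectation. The divergence between the null transcript and that of alternative $j$ is at most

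$$\frac TK\operatorname{kl}\big(\tfrac12-\Delta,\tfrac12+\Delta\big)\le\frac{9\Delta^2T}{K}.$$

If $T<K/(72\Delta^2)$, Pinsker's inequality makes their total variation distance less than $1/4$. Under the null, the policy outputs the alternative's matching with probability at most $\delta\le1/4$. Under alternative $j$, it therefore does so within $T$ rounds with probability less than $1/2$. ∎
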